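\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tod}{\stackrel{\mathcal D}{\rightarrow}}

\title[Growing powers of random circulant matrices]{Stable process limits and universality for traces of growing powers of random circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the process $\Tr C_n(t)^p$, where $C_n(t)$ is a random circulant matrix with i.i.d.\ centred L\'evy process entries of unit variance, $p\to\infty$ and $p/\log n\to c<\infty$. For Brownian entries the rescaled process converges to Brownian motion if $c\le1$, and to a symmetric $2/c$-stable process with continuous paths if $c>1$. Under a regularity assumption on $p$, which is automatic for $c>0$, we prove that other entries give the same limit with the same scaling if and only if $p\,\E[\xi^2;\xi^2>n]\to0$, where $\xi$ is an entry at time one. At time one the criterion holds for every centred law of unit variance. The main tool is an invariance principle for polynomials of arbitrary degree in a circulant matrix. With three moments it also gives a Gumbel law for $\log n\ll p\le n^{1/6}$.
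\end{abstract}

\maketitle

\section{Introduction and main results}

Let $M_n$ be an $n\times n$ matrix and let $f$ be a test function. The sum
$$\sum_{k}f(\lambda_k)$$
over the eigenvalues of $M_n$ is called a \emph{linear eigenvalue statistic}. For $f(y)=y^p$ it equals $\Tr M_n^p$.

For fixed $f$, central limit theorems for such sums have a long history; see Jonsson \cite{Jo}, and Lytova and Pastur \cite{LP} for further references. In 1998 Sinai and Soshnikov \cite{SS} allowed the degree $p$ to grow with $n$ for Wigner matrices. Among patterned matrices with Gaussian entries, asymptotic normality for $p=o(\log n/\log\log n)$ is due to Chatterjee \cite{Ch09} in the Toeplitz case and to Adhikari and Saha \cite{AS17} in the circulant case. Circulant matrices with non-Gaussian entries are treated, for fixed degree, in \cite{AS18} and \cite{JR}.

Our starting point is the time dependent model of Maurya and Saha \cite{MS}; see \cite{BMS} for its symmetric variants. Let $x_0,x_1,\ldots$ be independent copies of a real process $\{X(t);0\le t\le1\}$. Let $S$ be the $n\times n$ cyclic shift matrix, and put
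\begin{equation}\label{eq:C}
C_n(t)=\frac1{\sqrt n}\sum_{j=0}^{n-1}x_j(t)S^j
=\frac1{\sqrt n}\begin{pmatrix}
x_0(t)&x_1(t)&\cdots&x_{n-1}(t)\\
x_{n-1}(t)&x_0(t)&\cdots&x_{n-2}(t)\\
\vdots&\vdots&\ddots&\vdots\\
x_1(t)&x_2(t)&\cdots&x_0(t)
\end{pmatrix}.
\end{equation}
When $X$ is a standard Brownian motion and $p\ge2$ is fixed, it is shown in \cite{MS} that
$$w_p(t)=n^{-1/2}\{\Tr C_n(t)^p-\E\Tr C_n(t)^p\}$$
converges to a Gaussian process with covariance proportional to $\min(s,t)^p$. The limits for different degrees are independent. The last remark of \cite{MS} notes that the tightness bound there may blow up with $p$. We ask what becomes of the process when $p\to\infty$, and for exactly which entries the answer is the same as for Brownian motion.

Throughout, $L=\log n$. Except in Theorem \ref{thm:gumbel}, the degree $p=p_n$ satisfies
\begin{equation}\label{eq:p}
p\to\infty,\qquad p/L\to c\in[0,\infty).
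\end{equation}
The covariance above suggests the clock $u=t^p$. For $0\le u\le1$ and $h=0,1,2,\ldots$ define
\begin{equation}\label{eq:W}
W_{n,h}(u)=\frac{\Tr C_n(u^{1/p})^{p+h}}{\sigma_{p+h}},\qquad\text{where}\quad\sigma_q^2=n\int_0^Ly^qe^{-y}\,dy.
\end{equation}

The limits $Z_0,Z_1,\ldots$ are as follows. For $c\le1$ they are independent standard Brownian motions. For $c>1$ we set $Z_h(0)=0$ and
\begin{equation}\label{eq:Z}
Z_h(u)=2\sqrt{c-1}\;u\sum_{k\ge1}(2\Gamma_k)^{-c/2}\Re\exp\Big\{\ii(\theta_k+h\varphi_k)+\sqrt c\,\beta_k\big(\log\tfrac1u\big)\Big\}.
\end{equation}
Here $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit rate Poisson process on $(0,\infty)$, the angles $\theta_k,\varphi_k$ are uniform on $[0,2\pi)$, and the $\beta_k$ are standard complex Brownian motions, so that $\E|\beta_k(s)|^2=s$. The Poisson process, the angles and the Brownian motions are all independent.

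Our first theorem identifies the limit in the model of \cite{MS}.

\begin{theorem}\label{thm:BM}
Suppose \eqref{eq:p} holds and $X$ is a standard Brownian motion. Then the finite dimensional distributions of $\{W_{n,h}(u);0\le u\le1,h\ge0\}$ converge to those of $\{Z_h(u);0\le u\le1,h\ge0\}$.
\end{theorem}

Next let $X$ be any c\`adl\`ag martingale with $\E X(t)^2=t$. This includes centred L\'evy processes of unit variance. It also includes $X(t)=\xi1\{U\le t\}$, where $\xi$ is an arbitrary centred variable of unit variance and $U$ is independent of $\xi$ and uniform on $[0,1]$. So the usual circulant matrix with i.i.d.\ entries appears as $C_n(1)$. We assume that for some $\kappa\ge1$
\begin{equation}\label{eq:reg}
\kappa^{-1}\le p_m/p_n\le\kappa\qquad\text{whenever }n\le m\le n^2.
\end{equation}
This follows from \eqref{eq:p} if $c>0$. It also holds, for example, for $p\sim(\log n)^\gamma$ with $0<\gamma<1$ and for $p\sim\log\log n$. The next theorem gives the exact condition for universality.

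\begin{theorem}\label{thm:iff}
Suppose \eqref{eq:p} and \eqref{eq:reg} hold. Let $X$ be a c\`adl\`ag martingale with $\E X(t)^2=t$, and let $\xi=X(1)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $p_n\,\E[\xi^2;\xi^2>n]\to0$;
\item[(ii)] the conclusion of Theorem \ref{thm:BM} holds;
\item[(iii)] $\sigma_p^{-1}\Tr C_n(1)^p\tod Z_0(1)$.
\end{enumerate}
\end{theorem}

For L\'evy entries the same condition governs process convergence.

\begin{theorem}\label{thm:process}
Each $Z_h$ has a version with continuous paths. Suppose \eqref{eq:p} and \eqref{eq:reg} hold, and let $X$ be a centred L\'evy process with $\E X(1)^2=1$. Then, for any fixed $h\ge0$,
$$(W_{n,0},\ldots,W_{n,h})\tod(Z_0,\ldots,Z_h)\quad\text{in the Skorokhod space }D([0,1],\R^{h+1})$$
if and only if condition \textup{(i)} of Theorem \ref{thm:iff} holds.
\end{theorem}

Our method also reaches degrees which grow like a power of $n$.

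\begin{theorem}\label{thm:gumbel}
Suppose the entries $x_j(1)$ are i.i.d.\ with mean zero, variance one and finite third absolute moment. If $p/\log n\to\infty$ and $p\le n^{1/6}$, then
$$\P\big(|\Tr C_n(1)^p|^{2/p}-\log(n/2)\le y\big)\to\exp(-e^{-y}),\qquad y\in\R.$$
\end{theorem}

\begin{remark}
For $c>1$ the family \eqref{eq:Z} is jointly symmetric $2/c$-stable, by Result \ref{res:lepage} below. For $h\ne h'$ the L\'evy measure of $(Z_h(1),Z_{h'}(1))$ is not carried by the coordinate axes, so the two variables are dependent. Thus the independence of different degrees found in \cite{MS} persists up to $c=1$ and fails beyond it. Continuity of the limiting paths persists for all $c$.
\end{remark}

\begin{remark}\label{rem:LL}
For $c>0$, condition (i) is equivalent to
\begin{equation}\label{eq:LL}
\E[\xi^2;|\xi|>y]=o(1/\log y)\qquad\text{as }y\to\infty.
\end{equation}
Lin and Liu \cite{LL} showed that \eqref{eq:LL} is sufficient for the Gumbel limit of the maximum of the periodogram, settling a conjecture of Davis and Mikosch \cite{DM}. Under \eqref{eq:LL}, our proofs of convergence in Theorems \ref{thm:iff} and \ref{thm:process} do not need \eqref{eq:reg}.
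\end{remark}

With Brownian entries the eigenvalues are independent up to conjugation, and Theorem \ref{thm:BM} follows a pattern known from the random energy model. The passage from Gaussian to stable laws for sums of independent random exponentials goes back to \cite{BKL} and \cite{BBM}. Its closest versions are the complex one of Kabluchko and Klimovsky \cite{KK} and the functional one, for positive summands, of Kabluchko \cite{Ka}. The series \eqref{eq:Z} is an oscillating analogue of the processes in \cite{Ka}.

The main difficulty lies with other entries. The eigenvalues are then dependent, and the trace depends on cancellation among their $p$-th powers. Moments do not describe it: for $c>1$ and Brownian entries its variance is at least of order $n\,p!$, which exceeds $\sigma_p^2$ by a power of $n$. We use Lindeberg's replacement method (see \cite{Ch06}, \cite{MOO}), interpolating through mixtures of the two laws as in Knowles and Yin \cite{KY}. The new step is to divide the trace by a norm of the array of entries of all the derivatives $f^{(m)}(C_n)$. Differentiation in one entry merely shifts this array, so the norm controls its own variation. This gives a comparison bound, Proposition \ref{prop:inv}, whose constant does not depend on the degree and which needs no information on the non-Gaussian spectrum.

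Theorem \ref{thm:BM} is proved in Section \ref{sec:BM}. Section \ref{sec:iff} contains the invariance principle and the proof of Theorem \ref{thm:iff}. We apply the same principle to tightness in Section \ref{sec:process} and to Theorem \ref{thm:gumbel} in Section \ref{sec:gumbel}. The letter $K$ denotes constants which do not depend on $n$ and may change from line to line.

\section{Proof of Theorem \ref{thm:BM}}\label{sec:BM}

The eigenvalues of $C_n(t)$ are
$$\lambda_k(t)=n^{-1/2}\sum_{j=0}^{n-1}x_j(t)e^{2\pi\ii jk/n},\qquad0\le k<n,$$
and $\lambda_{n-k}=\overline{\lambda_k}$. Let $n'=\lfloor(n-1)/2\rfloor$. For Brownian entries, $\lambda_1,\ldots,\lambda_{n'}$ are independent copies of a standard complex Brownian motion $\lambda$. The \emph{real eigenvalues} $\lambda_0$ and (for even $n$) $\lambda_{n/2}$ are standard real Brownian motions independent of these. The variable $|\lambda(t)|^2$ is exponential with mean $t$, so L\'evy's inequality gives
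\begin{equation}\label{eq:levy}
\P\Big(\sup_{t\le1}|\lambda(t)|^2\ge L+A\Big)\le2e^{-A}/n,\qquad A\ge0.
\end{equation}

We use the following form of the LePage series; see \cite[Section 1.4]{ST}.

\begin{result}\label{res:lepage}
Let $c>1$, and let $\Xi,\Xi_1,\Xi_2,\ldots$ be i.i.d.\ symmetric variables with $\E|\Xi|^{2/c}<\infty$, independent of $(\Gamma_k)$. Then $Z=\sum_k(2\Gamma_k)^{-c/2}\Xi_k$ converges almost surely, is symmetric $2/c$-stable, and
$$\E e^{\ii Z}=\exp\Big\{-\int_0^\infty\E\big[1-\cos\big((2g)^{-c/2}\Xi\big)\big]\,dg\Big\}.$$
\end{result}

We begin with the size of the normalising constants.

\begin{lemma}\label{lem:sigma}
Assume \eqref{eq:p}, and let $q=p+h$ with $h\ge0$ fixed. Put $b=e^{-2}/(2c+2)$ and $\rho=\sqrt{bp}$. Then
\begin{enumerate}
\item[(a)] $L^q/\sigma_q^2\to\max(c-1,0)$;
\item[(b)] $n\rho^{2q}\le e^{-p}\sigma_q^2$ for large $n$.
\end{enumerate}
\end{lemma}

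\begin{proof}
We have $\sigma_q^2/L^q=\int_0^L(1-y/L)^qe^y\,dy$. The integrand is at most $e^{(1-q/L)y}$ and tends to $e^{(1-c)y}$. So (a) follows from dominated convergence if $c>1$, and from Fatou's lemma if $c\le1$.

Let $a=1/(2c+2)$. For large $n$ we have $2\le2ap\le\min(L,p)$. Integrating only over $[ap,2ap]$ in \eqref{eq:W} gives $\sigma_q^2\ge n(ap)^qe^{-p}=n\rho^{2q}e^{2q-p}$, which implies (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BM}]
Fix $\tau_l\in\R$, $h_l\ge0$ and $u_l\in(0,1]$ for $1\le l\le d$. Write
\begin{equation}\label{eq:fl}
q_l=p+h_l,\qquad t_l=u_l^{1/p},\qquad f_l(y)=\tau_l\,y^{q_l}/\sigma_{q_l}.
\end{equation}
By the Cram\'er--Wold device it suffices to prove
\begin{equation}\label{eq:CW}
\sum_l\Tr f_l(C_n(t_l))\tod\sum_l\tau_lZ_{h_l}(u_l).
\end{equation}
With probability tending to one the real eigenvalues stay in $[-\rho,\rho]$, so their contribution is negligible by Lemma \ref{lem:sigma}(b). What remains is a sum of $n'$ independent copies of $Y=2\Re\sum_lf_l(\lambda(t_l))$.

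\medskip\noindent\textbf{Case I: $c\le1$.}
By Lemma \ref{lem:sigma}(a) we can choose $A_n\to\infty$ so slowly that $\varepsilon_n=\max_l(L+A_n)^{q_l}/\sigma_{q_l}^2\to0$. Let $\tilde\lambda$ be $\lambda$ stopped when $|\lambda|^2$ reaches $L+A_n$. By \eqref{eq:levy} we may replace $\lambda$ by $\tilde\lambda$ in all $n'$ summands. Then $|Y|\le K\sqrt{\varepsilon_n}$.

The law of $\tilde\lambda$ is rotation invariant, and each power $\tilde\lambda^q$ is a bounded martingale. Hence $\E Y=0$ and
$$\E Y^2=2\sum_{l,m:\,h_l=h_m}\tau_l\tau_m\,\sigma_{q_l}^{-2}\,\E|\tilde\lambda(\min(t_l,t_m))|^{2q_l}.$$
Let $q$ be one of the $q_l$. The variables $|\tilde\lambda(t)|^{2q}$ and $|\lambda(t)|^{2q}1\{|\lambda(t)|^2\le tL\}$ are both at most $\varepsilon_n\sigma_q^2$, and they differ with probability at most $3/n$. The second has mean $t^q\sigma_q^2/n$. Since $t_l^q\to u_l$, we get
$$n'\,\E Y^2\to\sum_{l,m:\,h_l=h_m}\tau_l\tau_m\min(u_l,u_m).$$
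Now \eqref{eq:CW} follows from Lindeberg's central limit theorem.

\medskip\noindent\textbf{Case II: $c>1$.}
We can write $\lambda(t)=e^{\ii\vartheta}\big(t\sqrt{L+y}+\gamma(t)\big)$ with independent $\vartheta,y,\gamma$. Here $\vartheta$ is uniform, $y$ has density $e^{-y}/n$ on $(-L,\infty)$, and $\gamma$ is a standard complex Brownian bridge. Thus
\begin{equation}\label{eq:cf}
n'\,\E[1-e^{\ii Y}]=\frac{n'}n\int_{-L}^\infty e^{-y}\,\E[1-e^{\ii Y}\mid y]\,dy.
\end{equation}
Comparing covariances shows that $(\sqrt p\,\gamma(t_l))_l\tod(\beta(\log\frac1{u_l}))_l$, where $\beta$ is a standard complex Brownian motion. Comparing Fourier coefficients shows that $(p\vartheta,\vartheta)$ converges in law, modulo $2\pi$, to a pair $(\theta,\varphi)$ of independent uniform angles. We also have
$$\frac{\lambda(t)^q}{\sigma_q}=e^{\ii q\vartheta}\,\frac{(L+y)^{q/2}}{\sigma_q}\,t^q\Big(1+\frac{\gamma(t)}{t\sqrt{L+y}}\Big)^q.$$
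So by Lemma \ref{lem:sigma}(a), for fixed $y$ the conditional law of $Y$ converges to that of $e^{cy/2}\Xi$, where
$$\Xi=2\sqrt{c-1}\sum_l\tau_lu_l\Re\exp\big\{\ii(\theta+h_l\varphi)+\sqrt c\,\beta(\log\tfrac1{u_l})\big\}.$$

For $y\ge0$ the integrand in \eqref{eq:cf} is bounded by $2e^{-y}$. For $-L<y<0$ put $x=Le^{y/L}$, so that $x\ge\max(L+y,L/e)$. Let $(q,t)=(q_l,t_l)$ and $v=\E|\gamma(t)|^2=t(1-t)\le K/p$. Then
$$\E[|\lambda(t)|^{2q}\mid y]=\sum_{m=0}^q\binom qm^2m!\,v^m\big(t^2(L+y)\big)^{q-m}\le x^qe^{q^2v/x}\le KL^qe^{py/L}.$$
As $\E[Y\mid y]=0$, this gives $|\E[1-e^{\ii Y}\mid y]|\le\E[Y^2\mid y]\le Ke^{py/L}$. Since $p/L\to c>1$, dominated convergence applies. The variable $\Xi$ is symmetric, so \eqref{eq:cf} tends to
$$\frac12\int_\R e^{-y}\,\E[1-\cos(e^{cy/2}\Xi)]\,dy.$$
Substituting $g=e^{-y}/2$ and using Result \ref{res:lepage}, we obtain \eqref{eq:CW}.
\end{proof}

\section{Proof of Theorem \ref{thm:iff}}\label{sec:iff}

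We first introduce the norm on which the comparison rests. It depends on parameters $r\in(2,3]$ and $\Theta>0$. These are arbitrary for now, and \eqref{eq:p} is not assumed until we choose them.

\begin{definition}
For a real polynomial $f$ and a real circulant matrix $M$ of order $n$, let
$$F_{m,j}=\Theta^{-m}\Tr\big(S^jf^{(m)}(M)\big),\qquad m\ge1,\ j\in\Z_n,$$
and
$$N_f(M)=\|F\|_r=\Big(\frac1n\sum_{m\ge1}\sum_{j\in\Z_n}|F_{m,j}|^r\Big)^{1/r}.$$
For $i\in\Z_n$ and $a>0$, let $M_i(s)=M+s\Theta^{-1}S^i$ and
$$G^a_{f,i}(M)=\max_{1\le m\le3}\ \sup_{|s|\le a}\Big|\frac{d^m}{ds^m}\Tr f(M_i(s))\Big|.$$
\end{definition}

\begin{lemma}\label{lem:self}
Write $N=N_f(M)$. The following hold with an absolute constant $K$.
\begin{enumerate}
\item[(a)] $e^{-|s|}N\le N_f(M_i(s))\le e^{|s|}N$.
\item[(b)] $\frac1n\sum_i\big(G^2_{f,i}(M)\big)^r\le KN^r$.
\item[(c)] There are $\alpha_1,\alpha_2$, depending on $f,i$ and measurably on $M$, such that $|\alpha_1|,|\alpha_2|\le KN^4$ and
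$$|N_f(M_i(s))^4-N^4-\alpha_1s-\alpha_2s^2|\le KN^4|s|^r\qquad\text{for }|s|\le1.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Define an operator on arrays by $(JF)_{m,j}=F_{m+1,j+i}$. It is a contraction for $\|\cdot\|_r$. Since $M$ commutes with $S$, Taylor's formula shows that the array of $M_i(s)$ is $e^{sJ}F$. Both $e^{sJ}$ and its inverse have norm at most $e^{|s|}$, which gives (a).

In the same way,
$$\Tr f(M_i(s))=\Tr f(M)+\sum_{m\ge1}\frac{s^m}{m!}F_{m,mi},\qquad\text{so}\qquad G^2_{f,i}(M)\le\sum_{m\ge1}\frac{m^32^m}{m!}|F_{m,mi}|.$$
The map $i\mapsto mi$ on $\Z_n$ is at most $m$-to-one. Hence $\frac1n\sum_i|F_{m,mi}|^r\le mN^r$, and (b) follows from Minkowski's inequality.

For (c) we may assume $N=1$, by homogeneity in $f$; the case $N=0$ is covered by (a). Let $v=e^{sJ}F-F$. It equals $sJF+\frac12s^2J^2F$ up to an error of norm $O(|s|^3)$. The second derivative of $|y|^r$ is $(r-2)$-H\"older with constant at most $6$. Therefore
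$$\|F+v\|_r^r=1+\frac rn\sum_{m,j}|F_{m,j}|^{r-2}F_{m,j}v_{m,j}+\frac{r(r-1)}{2n}\sum_{m,j}|F_{m,j}|^{r-2}v_{m,j}^2+O(\|v\|_r^r).$$
By H\"older's inequality, the linear form and the bilinear form appearing here have norm at most $3$. So $\|e^{sJ}F\|_r^r=1+\alpha_1's+\alpha_2's^2+O(|s|^r)$ with bounded $\alpha_1',\alpha_2'$. By (a) this quantity lies in $[e^{-3},e^3]$. On that interval the first three derivatives of $y^{4/r}$ are bounded uniformly in $r$, and composing with this function gives (c).
\end{proof}

Now let $f_1,\ldots,f_d$ be real polynomials and $t_1,\ldots,t_d\in[0,1]$. Let $\mu$ be a finite measure on $[0,1]$ with $\mu\{t_l\}\ge1$ for each $l$. For c\`adl\`ag paths $\x=(x_0,\ldots,x_{n-1})$ define, through \eqref{eq:C},
\begin{equation}\label{eq:TR}
T=\sum_{l=1}^d\Tr f_l(C_n(t_l)),\qquad R=\Big(1+\sum_{l=1}^d\int N_{f_l}(C_n(t))^4\,\mu(dt)\Big)^{1/4}.
\end{equation}
Write $\|x\|=\sup_{t\le1}|x(t)|$, and put
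$$\Lambda(X)=n\,\E\min\Big\{\Big(\frac{\Theta\|X\|}{\sqrt n}\Big)^2,\Big(\frac{\Theta\|X\|}{\sqrt n}\Big)^r\Big\}.$$
We write $\E_X$ for expectation when the $x_j$ are independent copies of $X$. The following proposition is our invariance principle.

\begin{proposition}\label{prop:inv}
Let $X,X'$ be centred c\`adl\`ag processes with the same covariance function and with $\E\|X\|^2,\E\|X'\|^2<\infty$. Suppose $\phi\in C^3(\R^2)$ and its derivatives up to order three are bounded by $B$, and $\phi(v,y)=0$ for $|v|>B$. Then
$$\big|\E_X\phi(T/R,\log R)-\E_{X'}\phi(T/R,\log R)\big|\le K\big(\Lambda(X)+\Lambda(X')\big),$$
where $K$ depends only on $B$ and $d$.
\end{proposition}

\begin{proof}
Let $H(\x)=\phi(T/R,\log R)$, and define
$$g_i(\x)=1+\frac1R\sum_lG^1_{f_l,i}(C_n(t_l)),\qquad g_i^*(\x)=1+\frac1R\sum_lG^2_{f_l,i}(C_n(t_l)).$$
Since $N_{f_l}(C_n(t_l))\le R$, Lemma \ref{lem:self}(b) gives the deterministic bound
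\begin{equation}\label{eq:avg}
\frac1n\sum_ig_i^*(\x)^r\le K.
\end{equation}

\noindent\textbf{Step 1: Expansion in one entry.}
Fix $\x$ and $i$, and let $T$, $R$ and $g=g_i$ denote the values at $\x$. For a c\`adl\`ag path $\zeta$, let $\x^\zeta$ be obtained by adding $\sqrt n\,\zeta/\Theta$ to $x_i$. Put $z=\|\zeta\|$. By Lemma \ref{lem:self}(a),
\begin{equation}\label{eq:move}
e^{-1}\le R(\x^\zeta)/R\le e\quad\text{and}\quad g_i(\x)\le e\,g_i^*(\x^\zeta)\qquad\text{if }z\le1.
\end{equation}
Consider the vector
$$\Delta=\Big(\frac{T(\x^\zeta)-T}R,\ \frac{R(\x^\zeta)^4-R^4}{R^4}\Big).$$
Expand its first coordinate by Taylor's formula, and its second by Lemma \ref{lem:self}(c) at each time $t$. This gives terms $\Delta_1$ and $\Delta_2$, where the coordinates of $\Delta_k$ are integrals of $\zeta(t)^k$ against signed measures not depending on $\zeta$. They satisfy $|\Delta_k|\le Kgz^k$ for all $\zeta$, and
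$$|\Delta-\Delta_1-\Delta_2|\le Kgz^r\qquad\text{if }z\le1.$$

We have $H(\x^\zeta)=\psi\big((T/R,1)+\Delta\big)$, where
$$\psi(v,y)=\phi\big(vy^{-1/4},\ \log R+\tfrac14\log y\big).$$
On the strip $\R\times[e^{-4},e^4]$ the function $\psi$ vanishes for $|v|>eB$. So its derivatives up to order three are bounded there by $K$, whatever the value of $R$. For $z\le1$ its second order Taylor remainder is therefore at most $K\min(|\Delta|^2,|\Delta|^3)\le K|\Delta|^r\le Kg^rz^r$. Let
$$Q(\zeta)=\psi+\psi'(\Delta_1+\Delta_2)+\tfrac12\psi''(\Delta_1,\Delta_1),$$
with $\psi$ and its derivatives evaluated at $(T/R,1)$. For $z\le1$ we obtain
$$|H(\x^\zeta)-Q(\zeta)|\le K(g^rz^r+gz^r+g^2z^3).$$
For $z>1$ we simply have $|H(\x^\zeta)|+|Q(\zeta)|\le Kg^2z^2$. Since $g\ge1$, in both cases
\begin{equation}\label{eq:taylor}
|H(\x^\zeta)-Q(\zeta)|\le Kg_i(\x)^r\min(z^2,z^r).
\end{equation}
For a centred random path $\zeta$ with $\E\|\zeta\|^2<\infty$, the mean of $Q(\zeta)$ is determined by the covariance function of $\zeta$.

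\medskip\noindent\textbf{Step 2: Interpolation.}
We may assume $\Lambda(X)+\Lambda(X')\le1/2$, since $\phi$ is bounded. For $0\le\eta\le1$, let the $x_j$ be independent with law $\eta\,\mathrm{Law}(X)+(1-\eta)\,\mathrm{Law}(X')$. Take $X,X'$ independent of $\x$. Write $\x[i,x]$ for $\x$ with $x_i$ replaced by $x$. Then $\E H(\x)$ is a polynomial in $\eta$, and
$$\frac d{d\eta}\E H(\x)=\sum_i\E\big[H(\x[i,X])-H(\x[i,X'])\big].$$
Apply \eqref{eq:taylor} at the point $\x[i,0]$, with $\zeta=\Theta X/\sqrt n$ and with $\zeta=\Theta X'/\sqrt n$. The conditional means of $Q$ given $\x[i,0]$ cancel, so
$$\Big|\frac d{d\eta}\E H(\x)\Big|\le K\big(\Lambda(X)+\Lambda(X')\big)\,\frac1n\sum_i\E\,g_i(\x[i,0])^r.$$
The event $\{\Theta\|x_i\|\le\sqrt n\}$ is independent of $\x[i,0]$ and has probability at least $1/2$. Hence \eqref{eq:move} gives $\E\,g_i(\x[i,0])^r\le2e^3\,\E\,g_i^*(\x)^r$. Now use \eqref{eq:avg} and integrate over $\eta$.
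\end{proof}

To apply the proposition we need to know the size of $R$ for Brownian entries only. Let $\mathcal G$ be the $\sigma$-field generated by the paths of the real eigenvalues and of $|\lambda_1|,\ldots,|\lambda_{n'}|$.

\begin{lemma}\label{lem:V}
Let $X$ be a standard Brownian motion, $\sigma,\rho>0$, $q\ge1$ and $f(y)=y^q/\sigma$. Suppose $\Theta\ge2q/\rho$ and $n^{r-2}\le e^q$. Then, with an absolute constant $K$,
$$\E\big[N_f(C_n(t))^4\mid\mathcal G\big]\le KV(t)^2,\qquad\text{where}\quad V(t)=\sigma^{-2}\sum_{k=0}^{n-1}\big(|\lambda_k(t)|^{2q}+\rho^{2q}\big).$$
\end{lemma}

\begin{proof}
We suppress $t$. We have $F_{m,j}=\sum_ke^{2\pi\ii jk/n}a_{m,k}$ with $a_{m,k}=\Theta^{-m}f^{(m)}(\lambda_k)$. For $m\le q$,
$$|a_{m,k}|\le2^{-m}\rho^m|\lambda_k|^{q-m}/\sigma,\qquad\text{so}\qquad\sum_k|a_{m,k}|^2\le4^{-m}V.$$
Let $N_m=(\frac1n\sum_j|F_{m,j}|^r)^{1/r}$, so that $N_f\le\sum_{m\le q}N_m$.

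Given $\mathcal G$, the arguments of $\lambda_1,\ldots,\lambda_{n'}$ are independent and uniform. For $m<q$, the conjugate pairs thus contribute to $F_{m,j}$ independent centred terms bounded by $2|a_{m,k}|$. There are at most two other terms. Hence $\E[F_{m,j}^4\mid\mathcal G]\le K16^{-m}V^2$, and by Jensen's inequality $\E[N_m^4\mid\mathcal G]\le K16^{-m}V^2$.

For $m=q$ only $F_{q,0}$ is non-zero, and
$$N_q\le n^{1-1/r}2^{-q}\rho^q/\sigma\le n^{(r-2)/(2r)}2^{-q}V^{1/2}\le e^{q/4}2^{-q}V^{1/2}\le V^{1/2}.$$
Minkowski's inequality completes the proof.
\end{proof}

From here to the end of Section \ref{sec:process} we assume \eqref{eq:p}. We take $b,\rho$ from Lemma \ref{lem:sigma} and $f_l,t_l$ from \eqref{eq:fl}, and we choose
\begin{equation}\label{eq:choice}
\begin{gathered}
r=2+\min(1,p/L),\qquad\Theta=4p/\rho=4\sqrt{p/b},\\
\mu(dt)=p\,\omega(t)^{-1/2}dt+\sum_l\delta_{t_l},\qquad\text{where}\quad\omega(t)=t^{bp/2}+e^{-p}.
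\end{gathered}
\end{equation}
For large $n$, Lemma \ref{lem:V} then applies with each $q=q_l$.

\begin{lemma}\label{lem:R}
For Brownian entries the sequence $R$ is tight.
\end{lemma}

\begin{proof}
Fix $A\ge0$. Let $\Omega_A\in\mathcal G$ be the event that, for all $t\le1$, the real eigenvalues lie in $[-\rho,\rho]$ and $|\lambda_k(t)|^2\le L+A$ for $1\le k\le n'$. By \eqref{eq:levy}, $\P(\Omega_A^c)\le e^{-A}+o(1)$. In the rest of the proof $K$ may depend on $A$.

Take $q=q_l$ and $\sigma=\sigma_q$ in Lemma \ref{lem:V}. By Lemma \ref{lem:sigma}, on $\Omega_A$ we have
$$V(t)\le3e^{-p}+2\sum_{k=1}^{n'}U_k,\qquad U_k=\sigma_q^{-2}|\lambda_k(t)|^{2q}1\{|\lambda_k(t)|^2\le L+A\}\le K.$$
Since $1/t\ge1-\log t$, the density $t^{-1}e^{-y/t}$ of $|\lambda_k(t)|^2$ is at most $t^{y-1}e^{-y}$. For $y\ge\rho^2=bp\ge2$ this is at most $t^{bp/2}e^{-y}$. Splitting the integral at $\rho^2$ and at $L$, we get
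$$n\,\E U_k\le e^{-p}+t^{bp/2}\big(1+(L+A)^q/\sigma_q^2\big)\le K\omega(t).$$
The $U_k$ are independent and bounded, and $\omega\le2$. Hence $\E[V(t)^2;\Omega_A]\le K\omega(t)$. By Lemma \ref{lem:V},
$$\E[R^4;\Omega_A]\le1+K\int\omega\,d\mu\le K+Kp\int_0^1\omega(t)^{1/2}\,dt\le K.$$
As $A$ is arbitrary, $R$ is tight.
\end{proof}

\begin{proposition}\label{prop:transfer}
Let the entries of $C_n$ be independent copies of a centred c\`adl\`ag process $X_n$ with covariance $\min(s,t)$. If $\Lambda(X_n)\to0$, then $R$ is tight and \eqref{eq:CW} holds. The same is true along any subsequence.
\end{proposition}

\begin{proof}
For a standard Brownian motion $X'$ we have
$$\Lambda(X')\le K\Theta^rn^{-(r-2)/2}\le Kp^{3/2}e^{-\min(p,L)/2}\to0.$$
If $\chi\in C_c^\infty(\R^2)$, then $\phi(v,y)=\chi(ve^y,y)$ is also in $C_c^\infty(\R^2)$. So Proposition \ref{prop:inv} gives
$$\E_{X_n}\chi(T,\log R)-\E_{X'}\chi(T,\log R)\to0.$$
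For Brownian entries $(T,\log R)$ is tight, by Theorem \ref{thm:BM} and Lemma \ref{lem:R}. Taking $0\le\chi\le1$ equal to one on a large square shows that it is tight for $X_n$ too. The two sequences of laws then have the same limit points.
\end{proof}

Put $\delta(y)=\E[\xi^2;\xi^2>y]$. For the necessity of (i) we need values of $n$ at which $\xi^2$ carries little mass just below $n$. For large $n$ let
$$n^-=\big\lfloor n^{1-4(c+1)(\log p_n)/p_n}\big\rfloor.$$
Since $r-2\ge p/((c+1)L)$ for large $n$, we have
\begin{equation}\label{eq:window}
(n^-/n)^{(r-2)/2}\le p^{-2}.
\end{equation}

\begin{lemma}\label{lem:window}
Assume \eqref{eq:p} and \eqref{eq:reg}, and suppose $\limsup p_n\delta(n)>0$. Then there is a subsequence along which $\liminf p_n\delta(n)>0$ and $p_n\big(\delta(n^-)-\delta(n)\big)\to0$.
\end{lemma}

\begin{proof}
Choose $a>0$ such that $p_n\delta(n)\ge\kappa a$ for infinitely many $n$, and call such $n$ \emph{heavy}. If the lemma is false, there is $\varepsilon>0$ such that
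\begin{equation}\label{eq:drop}
\delta(m^-)-\delta(m)\ge\varepsilon/p_m\qquad\text{for all large $m$ with }p_m\delta(m)\ge a.
\end{equation}

Let $n$ be large and heavy, and let $\bar n=\lceil\sqrt n\rceil$. By \eqref{eq:reg} and the monotonicity of $\delta$, the bound \eqref{eq:drop} applies to every $m\in[\bar n,n]$. For these $m$, the step $m\mapsto m^-$ raises $\delta$ by at least $\varepsilon/(\kappa p_n)$ and lowers $\log m$ by at most $KL(\log p_n)/p_n$. Starting from $n$, we can therefore make at least $p_n/(K\log p_n)$ steps inside $[\bar n,n]$. Thus there are $\varepsilon'>0$ and $n_0$ such that, for all heavy $n\ge n_0$,
\begin{equation}\label{eq:gain}
\delta(\bar n)-\delta(n)\ge\frac{\varepsilon'}{\log p_n}\ge\frac{\varepsilon'}{2\log\log n}.
\end{equation}
In particular $p_{\bar n}\delta(\bar n)\ge\varepsilon'p_n/(\kappa\log p_n)$. After enlarging $n_0$, this shows that $\bar n$ is heavy as well.

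Now start from a very large heavy $n$ and iterate $n\mapsto\bar n$ until the value falls below $n_0$. Each iteration lowers $\log\log n$ by at most $\log2$. By the divergence of the harmonic series, the sum of the gains \eqref{eq:gain} tends to infinity with the starting point. This contradicts $0\le\delta\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
For any process $X$ and any $a>0$, the definition of $\Lambda$ and \eqref{eq:choice} give
\begin{equation}\label{eq:split}
\Lambda(X)\le Kp\,\E[\|X\|^2;\|X\|>a]+Kp^{3/2}(a^2/n)^{(r-2)/2}\,\E\|X\|^2.
\end{equation}
Clearly (ii) implies (iii). We prove the other two implications.

\medskip\noindent\textbf{Step 1: (i) implies (ii).}
By \eqref{eq:reg} and (i), $p_n\delta(\bar n)\to0$, where $\bar n=\lceil\sqrt n\rceil$. This also follows directly from \eqref{eq:LL}. Doob's inequality gives $\E\|X\|^2\le4$. Applied to the submartingale $(|X(t)|-\sqrt{\bar n})_+$, it gives
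$$\E[\|X\|^2;\|X\|>2\sqrt{\bar n}]\le4\,\E(\|X\|-\sqrt{\bar n})_+^2\le16\,\delta(\bar n).$$
So \eqref{eq:split} with $a=2\sqrt{\bar n}$ yields
\begin{equation}\label{eq:Lambda}
\Lambda(X)\le Kp\,\delta(\bar n)+Kp^{3/2}e^{-\min(p,L)/4}\to0.
\end{equation}
Now (ii) follows from Proposition \ref{prop:transfer}.

\medskip\noindent\textbf{Step 2: (iii) implies (i).}
Suppose (i) fails. We work along the subsequence of Lemma \ref{lem:window}, thinned so that $p\,\delta(n)\to\ell\in(0,\infty]$. Let $\xi'=\xi1\{\xi^2\le n\}$ have mean $m_n$ and variance $v_n$. Then
$$|m_n|\le\delta(n)/\sqrt n,\qquad v_n=1-\delta(n)-m_n^2\to1,\qquad v_n^{p/2}\to e^{-\ell/2}<1.$$
Put $\xi_n=(\xi'-m_n)/\sqrt{v_n}$ and $X_n(t)=\xi_n1\{U\le t\}$, with $U$ uniform on $[0,1]$ and independent of $\xi$. For large $n$, the inequality $|\xi_n|>4\sqrt{n^-}$ implies $n^-<\xi^2\le n$ and $|\xi_n|\le4|\xi|$. By \eqref{eq:split} and \eqref{eq:window},
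$$\Lambda(X_n)\le Kp\big(\delta(n^-)-\delta(n)\big)+Kp^{-1/2}\to0.$$
Let $C_n'$ be the circulant matrix obtained by transforming each $x_j(1)$ in this way. By Proposition \ref{prop:transfer}, $\sigma_p^{-1}\Tr(C_n')^p\tod Z_0(1)$.

With probability at least $1-\delta(n)$ the truncation changes no entry. Subtracting $m_n$ from all entries changes only the eigenvalue $\lambda_0$, and by at most one. Since $\E\lambda_0(1)^2=1$, this eigenvalue is negligible both before and after the change, by Lemma \ref{lem:sigma}(b). Therefore, along the subsequence,
$$\sigma_p^{-1}\Tr C_n(1)^p=v_n^{p/2}\sigma_p^{-1}\Tr(C_n')^p+o_{\P}(1)\tod e^{-\ell/2}Z_0(1).$$
As $Z_0(1)$ is non-degenerate, (iii) fails.
\end{proof}

\begin{remark}
Proposition \ref{prop:transfer} allows sparse entries. Let $c>1$, and let $\mathcal A\subset\Z_n$ contain each element independently with probability $\pi_n\le1/2$. For the standardised indicators, $\Lambda\le Kp^{3/2}(n\pi_n)^{-1/2}$. Discarding $\lambda_0$ as above, we find that if $n\pi_n/(\log n)^3\to\infty$, then
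$$\frac{n\,\#\{(a_1,\ldots,a_p)\in\mathcal A^p:a_1+\cdots+a_p=0\}-|\mathcal A|^p}{\sigma_p\,\big(n\pi_n(1-\pi_n)\big)^{p/2}}\tod Z_0(1).$$
The first term of the numerator counts closed walks of length $p$ in the Cayley digraph generated by $\mathcal A$.
\end{remark}

\section{Proof of Theorem \ref{thm:process}}\label{sec:process}

We extend all processes to $u\ge1$ by keeping them constant. A sequence in $D[0,\infty)$ is called \emph{$C$-tight} if it is tight and all its limit points are carried by continuous paths. We use the following criterion.

\begin{result}[{\cite[Theorem VI.4.13 and Corollary VI.3.33]{JS}}]\label{res:tight}
Let $M_n$ be locally square integrable martingales with $M_n(0)=0$, and let $A_n$ be c\`adl\`ag processes. If the predictable quadratic variations $\langle M_n\rangle$ are $C$-tight and the $A_n$ are $C$-tight, then the sequence $A_n+M_n$ is tight in $D[0,\infty)$.
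\end{result}

\begin{proposition}\label{prop:tight}
Assume \eqref{eq:p}. Let $X$ be a centred L\'evy process with $\E X(1)^2=1$ and $\Lambda(X)\to0$. Then for each $h$ the sequence $W_{n,h}$ is tight.
\end{proposition}

\begin{proof}
Take $d=1$, $t_1=1$ and $f(y)=f_1(y)=y^{p+h}/\sigma_{p+h}$. By Proposition \ref{prop:transfer}, $R$ is tight.

Let $\nu$ be the L\'evy measure of $X$ and $\varsigma^2$ its Gaussian coefficient, so that $\varsigma^2+\int y^2\nu(dy)=1$. Delete from every $x_j$ all jumps of absolute size greater than $2\sqrt n/\Theta$. The probability that this changes the matrix process is at most $n\P(\Theta\|X\|>\sqrt n)\le\Lambda(X)\to0$. So we may work with the modified entries, and $R$ is still tight. Each modified entry is the sum of its Brownian part, its compensated small jumps and a drift $\gamma_nt$, where
$$|\gamma_n|\le\int_{|y|>2\sqrt n/\Theta}|y|\,\nu(dy)\le\frac{\Theta}{2\sqrt n}.$$

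Write $N(t)=N_f(C_n(t))$ and $G_i(t)=G^2_{f,i}(C_n(t))$. A jump $y$ of $x_i$ adds $s\Theta^{-1}S^i$ to the matrix, with $s=\Theta y/\sqrt n\in[-2,2]$. Different entries do not jump together. By It\^o's formula, $\Tr f(C_n(t))=A(t)+M(t)$, where $A$ is absolutely continuous, $M$ is a locally square integrable martingale, and both start at zero. Taylor's formula and Lemma \ref{lem:self}(b) give, for almost every $t$,
\begin{align*}
|A'(t)|&\le\sum_iG_i(t)\Big(\frac{\Theta|\gamma_n|}{\sqrt n}+\frac{\Theta^2}{2n}\Big)\le KpN(t),\\
\langle M\rangle'(t)&\le\frac{\Theta^2}n\sum_iG_i(t)^2\le KpN(t)^2.
\end{align*}

Let $0\le u<v\le1$ and $I=[u^{1/p},v^{1/p}]$. By \eqref{eq:TR} and \eqref{eq:choice}, $p\int_0^1N^4\omega^{-1/2}dt\le R^4$. So H\"older's inequality gives
$$p\int_IN\,dt\le R\Big(p\int_I\omega^{1/6}dt\Big)^{3/4},\qquad p\int_IN^2\,dt\le R^2\Big(p\int_I\omega^{1/2}dt\Big)^{1/2}.$$
For $a\in\{1/6,1/2\}$, the substitution $t=s^{1/p}$ gives
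$$p\int_I\omega^a\,dt\le\int_u^vs^{ab/2-1}ds+pe^{-ap}\le K(v-u)^{ab/2}+pe^{-ap}.$$
Since $R$ is tight and $p\to\infty$, these bounds on the moduli of continuity show that $u\mapsto A(u^{1/p})$ and $u\mapsto\langle M\rangle(u^{1/p})$ are $C$-tight. Result \ref{res:tight} now applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:process}]
For Brownian entries the $W_{n,h}$ have continuous paths, and they are tight by Proposition \ref{prop:tight}. The continuous paths form a closed subset of $D[0,\infty)$. Hence, by Theorem \ref{thm:BM}, any limit point is a continuous version of $Z_h$.

Now let $X$ be as in the theorem, and assume (i). By \eqref{eq:Lambda}, Proposition \ref{prop:tight} and Theorem \ref{thm:iff}, each $W_{n,h}$ converges in law to the continuous process $Z_h$. Thus each coordinate is $C$-tight, and so is the vector. Its limit is identified by Theorem \ref{thm:iff}(ii). Conversely, convergence in $D([0,1],\R^{h+1})$ implies convergence at $u=1$. This gives (iii), and hence (i).
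\end{proof}

\section{Proof of Theorem \ref{thm:gumbel}}\label{sec:gumbel}

In this range we do not scale the trace by a constant. We use instead the fact that Proposition \ref{prop:inv} compares the ratio $T/R$, whatever the size of $R$. Take
$$d=1,\quad f_1(y)=y^p,\quad t_1=1,\quad\mu=\delta_1,\quad r=3,\quad\rho=\sqrt L/2,\quad\Theta=4p/\sqrt L.$$
Lemma \ref{lem:V} applies for large $n$, with $q=p$ and $\sigma=1$. Let $X(t)=\xi1\{U\le t\}$, where $\xi$ has the law of the entries, and let $X'$ be a standard Brownian motion. Since $p\le n^{1/6}$,
\begin{equation}\label{eq:Lambda3}
\Lambda(X)+\Lambda(X')\le K\Theta^3/\sqrt n\le KL^{-3/2}\to0.
\end{equation}
Put $Y=(2L/p)\log R-L\log L$. We claim that
\begin{equation}\label{eq:claim}
\log|T/R|\text{ is tight},\qquad\P(Y+\log2\le y)\to\exp(-e^{-y}).
\end{equation}
This implies the theorem, because then
$$|T|^{2/p}=L\exp\{(Y+o_{\P}(1))/L\}=L+Y+o_{\P}(1).$$

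\noindent\textbf{Step 1: Gaussian entries.}
Let $y_1>y_2>\cdots>y_{n'}$ be the ordered values of the independent standard exponential variables $|\lambda_k(1)|^2$, $1\le k\le n'$. Then $y_1-\log(n/2)$ converges to the Gumbel law, and $y_1-y_2$ is standard exponential. For every $A$,
$$\E\sum_ke^{2(y_k-L)}1\{y_k\le L+A\}\le e^A,$$
so $\sum_ke^{2(y_k-y_1)}$ is tight. As $p/y_1\to\infty$ in probability, with probability tending to one we have
$$\sum_{k\ge2}\Big(\frac{y_k}{y_1}\Big)^{p/2}\le\exp\Big\{-\Big(\frac p{2y_1}-2\Big)(y_1-y_2)\Big\}\sum_ke^{2(y_k-y_1)}=o_{\P}(1).$$

Put $m=y_1^{p/2}$. Then $n\rho^{2p}=o_{\P}(m^2)$, and the real eigenvalues lie in $[-\rho,\rho]$ with probability tending to one. The arguments of the eigenvalues are uniform and independent of the moduli. Hence $T/m\tod2\cos\theta$ with $\theta$ uniform, and $V(1)/m^2\to2$ in probability. By Lemma \ref{lem:V}, $R/m$ is tight. On the other hand, Jensen's inequality and Parseval's identity give
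$$R\ge\Big(\frac1n\sum_jF_{1,j}^2\Big)^{1/2}=\frac p\Theta\Big(\sum_k|\lambda_k(1)|^{2p-2}\Big)^{1/2}\ge\frac m4\sqrt{\frac L{y_1}}.$$
So $\log(R/m)$ and $\log|T/m|$ are both tight. It follows that
$$Y=L\log(y_1/L)+o_{\P}(1)=y_1-L+o_{\P}(1),$$
and \eqref{eq:claim} holds.

\medskip\noindent\textbf{Step 2: General entries.}
Let $\chi$ be smooth with compact support in $(\R\setminus\{0\})\times\R$. The functions $\phi(v,y)=\chi(v,2Ly/p-L\log L)$ satisfy the hypotheses of Proposition \ref{prop:inv} with $B$ independent of $n$. By \eqref{eq:Lambda3},
$$\E_X\chi(T/R,Y)-\E_{X'}\chi(T/R,Y)\to0.$$
By Step 1, for Gaussian entries the pair $(T/R,Y)$ is tight in $(\R\setminus\{0\})\times\R$. Hence for $X$ it lies, as $n\to\infty$, in a compact subset of this set with probability arbitrarily close to one, and $Y$ has the same limit law. This is \eqref{eq:claim} (with $T\ne0$ on an event of probability tending to one), and the proof of Theorem \ref{thm:gumbel} is complete. \qed

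\end{document}
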